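\documentclass[11pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\scvx}{\texttt{SCvx}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Characterization of Ellipsoidal Trust Regions by\\ Saddle Avoidance in Successive Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note shows that the local optimality guarantee announced for the trajectory optimization algorithm {\scvx} depends on the shape of its trust region. We consider the fully linearized form of {\scvx}, with its positive lower bound on the radius, for problems in at least five variables with locally Lipschitz gradients. If the trust region is an ellipsoid, the local basin of every nondegenerate saddle point has density zero, and arbitrarily small random shifts of the trust region almost surely prevent an infinite run from converging to such a point. For \emph{every} other norm and \emph{every} choice of the algorithm's parameters, some problem has a nondegenerate saddle point that attracts an open set of positive density, even under small shifts. For the $\ell_p$ norms with $p\ne2$, and for non-Euclidean $C^3$ norms of positive curvature, the problem can be taken quadratic when the dimension is large enough, and the attraction then survives small perturbations of the data.
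\end{abstract}

\section{Introduction}

Successive convexification ({\scvx}), proposed by \citet{mao}, solves a discretized optimal control problem by applying a first-order trust-region method to an exact penalty function. It is a close relative of successive linear programming \cite{zhang85,zhang89}. \citet{mao} announce three guarantees: the whole sequence of iterates converges, the rate is superlinear, and a feasible limit is a local optimum. \citet{luo} found errors in the proofs of the first two and restored them under a binding assumption, in a setting where the limit is a sharp local minimizer. They also observed that this assumption seldom holds. Without it, the third guarantee lacks a justification, because the analysis in \cite{mao} yields only a KKT point.

A first-order method that starts at a saddle point stays there. The meaningful question is therefore whether convergence to a saddle point is exceptional. This is known for gradient descent with a small fixed step \cite{lee}, and for a damped prox-linear method with a fixed parameter \cite{davis}. \citet{musat25} prove it for a line search modified so that the step size eventually becomes constant, and treat prescribed nonconstant step sizes in \cite{musat26}. The use of noise to exclude unstable limits goes back at least to \citet{pemantle}. None of these results covers {\scvx}. Its radius never stops reacting to the iterate, and its trust region may be the ball of any norm; \citet{oguri}, for instance, uses a box.

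We prove that the choice of norm decides the question. For the fully linearized algorithm with a positive lower bound on the radius, in dimension at least five and for data with locally Lipschitz gradients, \emph{all nondegenerate saddle points have local basins of density zero if and only if the trust region is an ellipsoid}. The same condition is necessary and sufficient for arbitrarily small random shifts of the trust region to exclude these points, almost surely, as limits of infinite runs (Theorem~\ref{thm:main}). The failure is not caused by corners of the trust region or by rough data. In high enough dimension it occurs for quadratic problems, with any $\ell_p$ norm other than $\ell_2$ and with any non-Euclidean $C^3$ norm of positive curvature, however close to Euclidean (Theorem~\ref{thm:quad}).

The mechanism is as follows. When the iterates oscillate across a narrow valley, their mean direction of travel can depend on the amplitude of the oscillation. A theorem of \citet{kakutani} shows that this happens for every non-Euclidean norm. The exact penalty can set the amplitude through the ratio test, and so steer the iterates into a saddle point. Two of these ingredients have precedents: \citet{damian} study a drift caused by oscillation in gradient descent, and \citet{reynolds} describe how penalized linearization errors force short steps.

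We do not prove that the basins have measure zero for the unshifted algorithm with an ellipsoidal trust region. This question, and the behavior of variants without a lower bound on the radius, are left for future work.

\section{Local Optimality in \texorpdfstring{\citet{mao}}{Mao et al.}}

We use the formulation analyzed in \cite[Problems 3.1--3.3]{mao}. A \emph{problem} is to minimize $g_0(z)$ over $z\in\R^n$ subject to $g_i(z)=0$ for $i\in\mathcal E$ and $g_i(z)\le0$ for $i\in\mathcal I$. All the functions have locally Lipschitz gradients, and weights $\lambda_i>0$ are given. The penalty function and its model at $z$ are:
\[
J(z)=\psi(G(z))=g_0(z)+\sum_{i\in\mathcal E}\lambda_i|g_i(z)|+\sum_{i\in\mathcal I}\lambda_i\max(0,g_i(z)),\qquad L_z(d)=\psi\big(G(z)+\nabla G(z)^\top d\big).
\]
We write $\|\cdot\|$ for the trust-region norm and $|\cdot|$ for the Euclidean norm. The \emph{parameters} are $0<\rho_0<\rho_1<\rho_2<1$, $\alpha,\beta>1$, an initial radius $r^0>0$, and a lower bound $r_l>0$. At the iterate $z=z^k$, {\scvx} makes the following \emph{trial} with the current radius $r$.
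\begin{itemize}
\item Minimize $L_z(d)$ subject to $\|d-r\zeta^k\|\le r$. The original algorithm has $\zeta^k=0$; we also allow a \emph{shift} with $\|\zeta^k\|\le1/4$. If there are several solutions, an extreme point of the solution set is chosen, without knowledge of later shifts.
\item Put $\Delta L=J(z)-L_z(d)$ and $\Delta J=J(z)-J(z+d)$. Stop only if $\Delta L=0$, that is, if $z$ is stationary. Otherwise put $\rho=\Delta J/\Delta L$.
\item If $\rho<\rho_0$, replace $r$ by $r/\alpha$ and make another trial. Otherwise accept $z^{k+1}=z+d$. Multiply $r$ by $1/\alpha$ if $\rho<\rho_1$ and by $\beta$ if $\rho\ge\rho_2$, and then replace $r$ by $\max(r,r_l)$.
\end{itemize}

\begin{definition}
Let $\bar z$ be feasible, and let $g$ be the vector of constraints active at $\bar z$. We call $\bar z$ a \emph{nondegenerate saddle} if the following hold.
\begin{itemize}
\item The active gradients are linearly independent.
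\item The Lagrangian $\Lambda=g_0+\mu^\top g$ is stationary at $\bar z$, with $|\mu_i|<\lambda_i$ for equalities and $0<\mu_i<\lambda_i$ for active inequalities.
\item $\Lambda$ is $C^3$ near $\bar z$, and the restriction of $\nabla^2\Lambda(\bar z)$ to $\ker\nabla g(\bar z)^\top$ is nonsingular and has a negative eigenvalue.
\end{itemize}
\end{definition}

Such a point is a KKT point but not a local minimizer. For $z$ near $\bar z$ and small $d$, the inactive constraints play no role, and we have:
\begin{equation}\label{eq:split}
J(z)=\Lambda(z)+\omega(g(z)),\qquad L_z(d)=\Lambda(z)+\nabla\Lambda(z)^\top d+\omega\big(g(z)+\nabla g(z)^\top d\big).
\end{equation}
Here $\omega(c)$ is the penalty on $c$ minus $\mu^\top c$, which lies between two positive multiples of $|c|$. Define:
\[
v(z)=\omega(g(z)),\qquad \sigma(z)^2=|z-\bar z|^2+v(z),\qquad \mathcal N_\varrho=\{z\mid\sigma(z)\le\varrho\}.
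\]
These neighborhoods are the natural ones for {\scvx}, since a step of length $\varrho$ leaves a constraint violation of order $\varrho^2$. We measure the \emph{density} of a set by the fraction of the volume of $\mathcal N_\varrho$ that it occupies as $\varrho\to0$.

\begin{definition}
A nondegenerate saddle $\bar z$ is \emph{thin} if it has a neighborhood $U$ such that the initial points of the unshifted runs that stay in $U$, and converge to or stop at $\bar z$, have density zero. It is a \emph{trap} if there are an open set $O$ of positive lower density and constants $\varepsilon,C>0$, $\vartheta\in(0,1)$ with the following property. Every run with $z^0\in O$ and all $\|\zeta^k\|\le\varepsilon$ is infinite and satisfies $|z^k-\bar z|\le C\vartheta^k|z^0-\bar z|$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge5$. Fix any norm on $\R^n$ and any parameters. The following are equivalent.
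\begin{itemize}
\item[(a)] The unit ball of the norm is an ellipsoid.
\item[(b)] Every nondegenerate saddle of every problem is thin.
\item[(c)] For every problem, initial point and $\varepsilon\in(0,1/4]$, if the shifts are independent and uniform on $\{\|\zeta\|\le\varepsilon\}$, then the probability of an infinite run converging to a nondegenerate saddle is zero.
\item[(d)] No problem has a trap.
\end{itemize}
\end{theorem}

Clearly (b) and (c) each imply (d). Section~\ref{sec:ell} proves that (a) implies (b) and (c), and Section~\ref{sec:all} proves that (d) implies (a). The traps built there have a quadratic Lagrangian, but their data are not twice differentiable at the saddle. Section~\ref{sec:quad} removes this feature for a large class of norms.

\begin{theorem}\label{thm:quad}
For any parameters there is $n_0=n_0(\alpha,\rho_0)$ such that the following holds for $n\ge n_0$. Suppose that the norm is $\ell_p$ with $1\le p\le\infty$ and $p\ne2$, or that it is non-Euclidean and $\|\cdot\|^2$ is $C^3$ with positive definite Hessian away from $0$. Then some problem with quadratic objective and quadratic constraints has a trap. So does every problem with the same weights and with $C^3$ data that are sufficiently $C^2$-close to it on a fixed ball.
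\end{theorem}

All the proofs use the fact that the subproblem enforces the linearized constraints.

\begin{lemma}\label{lem:exact}
Let $\bar z$ be a nondegenerate saddle. If $|z-\bar z|$ and $|g(z)|/r$ are small enough, every minimizer of the model in \eqref{eq:split} over the trust region satisfies $g(z)+\nabla g(z)^\top d=0$.
\end{lemma}

\begin{proof}
The equation has a solution $d_\perp$ with $\|d_\perp\|\le r/4$. Suppose that $d$ lies in the trust region and has residual $c\neq0$. Choose $b$ with $\nabla g(z)^\top b=-c$ and $\|b\|\le C|c|$. The point $d''=d_\perp+rb/(4\|b\|)$ lies in the trust region. For $t=4\|b\|/(r+4\|b\|)$, the point $d'=(1-t)d+td''$ has zero residual, and $\|d'-d\|\le2rt\le8\|b\|$. Passing from $d$ to $d'$ lowers the model by at least $\omega(c)-C'|\nabla\Lambda(z)||c|$, which is positive for $z$ near $\bar z$.
\end{proof}

\section{Proof of Avoidance for Ellipsoids}\label{sec:ell}

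After an affine change of variables, we may assume that $\|\cdot\|=|\cdot|$ and $\bar z=0$. Let $\Pi_z$ be the orthogonal projector onto $\ker\nabla g(z)^\top$. Put $H=\Pi_0\nabla^2\Lambda(0)\Pi_0$, and let $e$ be a unit vector with $He=-\nu e$, $\nu>0$. We will show that once $|e^\top z|$ exceeds a multiple of $\sigma(z)^2$, no choice of radius can reduce it.

\begin{theorem}\label{thm:ell}
Let the trust region be a Euclidean ball, in any dimension, and let $0$ be a nondegenerate saddle.
\begin{itemize}
\item[(i)] There are a neighborhood $U$ of $0$ and a constant $C$ such that $|e^\top z^0|\le C\sigma(z^0)^2$ for every unshifted run that stays in $U$ and converges to or stops at $0$.
\item[(ii)] Let the shifts be independent and uniform on balls of nonincreasing radii $\varepsilon_k\in(0,1/4]$, with $\varepsilon_k^{1/k}\to1$. From any initial point, the probability of an infinite run converging to $0$ is zero.
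\end{itemize}
\end{theorem}

\begin{proof}
The positive constants $c$ and $C$ may change from line to line. Let $R(z)=\Pi_z\nabla\Lambda(z)$. Since $\Pi_z-\Pi_0=O(|z|)$ and $z-\Pi_0z=O(|g(z)|+|z|^2)$, we have:
\begin{equation}\label{eq:R}
R(z)=Hz+O(\sigma^2),\qquad c|z|-C\sigma^2\le|R(z)|\le C\sigma .
\end{equation}

First, we bound the radius from below. Let $d_\perp=O(v)$ be the least-norm solution of the linearized constraints. The step $d_\perp-\sigma R/|R|$, with the second term omitted if $R=0$, has length at most $2\sigma$. It lowers the model by at least $v-C|z|v+\sigma|R|\ge c\sigma^2$. By convexity, every trial near $0$ has:
\begin{equation}\label{eq:pred}
\Delta L\ge c\,\sigma\min(r,\sigma).
\end{equation}
As $|\Delta L-\Delta J|\le Cr^2$ for small $r$, a trial with $r\le c\sigma$ is accepted. The first trial at each iterate has $r\ge\min(r^0,r_l)$. Hence the accepted radius satisfies $r_k\ge c\sigma_k$, where $\sigma_k=\sigma(z^k)$.

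Consider a run that stays in a small neighborhood $U$ and converges to or stops at $0$. In part (ii), this applies to a tail of any run that converges to $0$. With $D_k=J(z^k)-J(0)\ge0$, \eqref{eq:pred} gives:
\[
c\sigma_k^2\le D_k-D_{k+1}\le D_k\le C\sigma_k^2 .
\]
Thus $\sigma_k^2$ is comparable to the decreasing sequence $D_k$, and $\sigma_{k+j}\le C\vartheta^j\sigma_k$ for some $\vartheta<1$.

Next, we compute the step. An accepted step is short, so by convexity it minimizes the model in \eqref{eq:split} over the trust region. By Lemma~\ref{lem:exact}, it minimizes $R(z^k)^\top d$ over a ball in the affine space of the linearized constraints. Therefore:
\[
d^k=d_\perp+r_k\Pi_{z^k}\zeta^k-\hat r_k\,w^k,\qquad 0.9\,r_k\le\hat r_k\le r_k .
\]
Here $w^k$ is a unit vector in the range of $\Pi_{z^k}$, equal to $R(z^k)/|R(z^k)|$ if $R(z^k)\ne0$. In particular $|d^k|\ge r_k/2$, which gives $r_k\le C\sigma_k$. For $a_k=e^\top z^k$, we obtain:
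\begin{equation}\label{eq:a}
a_{k+1}=a_k+r_ke^\top\zeta^k-\hat r_ke^\top w^k+O(\sigma_k^2).
\end{equation}
Let $\iota_k\in\{1,-1\}$ be the sign of $-e^\top R(z^k)$, with $\iota_k=1$ if this number is zero or undefined. By \eqref{eq:R}, $-e^\top R(z^k)=\nu a_k+O(\sigma_k^2)$ and $\hat r_k\ge c|R(z^k)|$. So there is $C_1$ such that:
\begin{equation}\label{eq:grow}
|a_k|\ge C_1\sigma_k^2\quad\Longrightarrow\quad \iota_ka_k=|a_k|\quad\text{and}\quad \iota_ka_{k+1}\ge(1+c)|a_k|+r_k\iota_ke^\top\zeta^k .
\end{equation}
Put $B_k=C_2(D_k+\varepsilon_k\sqrt{D_k})$, with $\varepsilon_k=0$ in the unshifted case. This sequence is nonincreasing. If $C_2$ is large and $|a_k|>B_k$, then \eqref{eq:grow} gives $|a_{k+1}|\ge|a_k|>B_{k+1}$. By induction, the run could not approach $0$. Consequently:
\begin{equation}\label{eq:cusp}
|a_k|\le C(\sigma_k^2+\varepsilon_k\sigma_k).
\end{equation}
This proves (i).

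For (ii), call the index $k$ \emph{good} if $\iota_ke^\top\zeta^k\ge\varepsilon_k/2$. Conditionally on the past, this event has a fixed positive probability. Almost surely, therefore, arbitrarily long blocks of consecutive good indices occur arbitrarily late. Suppose that such a run is infinite and converges to $0$. Then $\sigma_k/\varepsilon_k\to0$.

Take a late block of good indices $k,\dots,k+j$. The vectors $R(z^k)$ and $R(z^{k+1})$ cannot both vanish, because \eqref{eq:R} would then give $|d^k|=O(\sigma_k^2)$. Dropping the first index if necessary, assume that $R(z^k)\ne0$. Then \eqref{eq:a} gives $\iota_k(a_{k+1}-a_k)\ge2c\,\varepsilon_k\sigma_k$. So one of $|a_k|$ and $|a_{k+1}|$ is at least $c\,\varepsilon_k\sigma_k$, which exceeds $C_1\sigma_i^2$ for every $i\ge k$. By \eqref{eq:grow}, $|a_i|$ does not decrease during the rest of the block. Now \eqref{eq:cusp} yields:
\[
c\,\varepsilon_k\sigma_k\le|a_{k+j}|\le C\vartheta^j\varepsilon_k\sigma_k ,
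\]
which is false for large $j$.
\end{proof}

In the local coordinates $(\Pi_0z,g(z))$, the set $\mathcal N_\varrho$ lies between two products of balls with radii of orders $\varrho$ and $\varrho^2$. By part (i), the local basin occupies a fraction $O(\varrho)$ of it, so the saddle is thin. By \eqref{eq:pred}, nondegenerate saddles are isolated stationary points, and hence there are at most countably many. Part (ii) therefore gives statement (c) of Theorem~\ref{thm:main}.

\section{Proof of Attraction for All Other Norms}\label{sec:all}

A non-Euclidean norm violates the parallelogram law, so its restriction to some three-dimensional subspace $E$ is non-Euclidean. Let $N$ be the dual norm on $E^*$. For $\gamma\in E^*$, define:
\[
S(\gamma)=\partial N(\gamma)=\{s\in E\mid\|s\|\le1,\ \gamma(s)=N(\gamma)\}.
\]
The map $S$ is bounded and has a closed graph. A strict inequality that holds on this graph over a compact set therefore also holds nearby. We use this fact repeatedly.

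\subsection*{A family of problems}

Take linear coordinates $z=(x,y)$ with $x=(x_1,x_2,x_3)$ and $E=\{y=0\}$. Let $\kappa,\chi>0$, let the weights be arbitrary, and let $Q_1,\dots,Q_{n-3}$ be functions of $x$ that are positively homogeneous of degree two and smooth away from $0$. Their gradients are Lipschitz. Consider the problem with data:
\begin{equation}\label{eq:problem}
\begin{gathered}
g_i(z)=y_i+\frac{\chi+\chi^{-1}}{\lambda_i}\,Q_i(x)\le0,\qquad g_0(z)=f(x)-\sum_i\mu_ig_i(z),\\
f(x)=\tfrac12\big(x_1^2+\kappa^{-1}x_2^2-x_3^2\big),\qquad \mu_i=\frac{\lambda_i\,\chi}{\chi+\chi^{-1}} .
\end{gathered}
\end{equation}
The origin is a nondegenerate saddle with Lagrangian $f$. For $x_1>0$, we use the scaled variables:
\[
\tau=\frac{x_2}{\kappa x_1},\qquad \eta=\frac{x_3}{x_1},\qquad u=\frac{r}{\kappa x_1},\qquad w=\frac{v(z)}{\kappa x_1^2}.
\]
Then $\nabla f(x)=x_1\gamma$ with $\gamma=(1,\tau,-\eta)$. Write the $x$-component of a trial step as $-rs$, and put:
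\[
\pi(a)=\max(-\chi a,\ a/\chi),\qquad \Omega=\frac1{\kappa x_1^2}\sum_i\pi\big(Q_i(x-rs)-Q_i(x)+r\nabla Q_i(x)^\top s\big)\ge0 .
\]

\begin{lemma}\label{lem:model}
Fix problem \eqref{eq:problem}, a compact set $\mathcal K\subset\R^2$, and $M,\delta>0$. There are $\underline u,\bar x,\varepsilon>0$ such that the following holds at any iterate with $(\tau,\eta)\in\mathcal K$, $w\le M$, $0<x_1\le\bar x$ and $\|\zeta^k\|\le\varepsilon$. Every trial has $u\ge\underline u$ and $\Delta L>0$, and $(\gamma,s)$ is within $\delta$ of the graph of $S$. The trial is accepted if and only if:
\begin{equation}\label{eq:test}
\kappa u^2f(s)+\Omega\le(1-\rho_0)\big(w+u\,\gamma(s)\big).
\end{equation}
If $\kappa us_1<1$, the trial point has $x_1^+=(1-\kappa us_1)x_1$ and:
\begin{equation}\label{eq:update}
\tau^+=\frac{\tau-us_2}{1-\kappa us_1},\qquad \eta^+=\eta+\frac{\kappa u(\eta s_1-s_3)}{1-\kappa us_1},\qquad w^+=\frac{\Omega}{(1-\kappa us_1)^2}.
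\end{equation}
\end{lemma}

\begin{proof}
We have $|z|=O(x_1)$ and $|g(z)|=O(x_1^2)$. For any fixed $\underline u$, Lemma~\ref{lem:exact} thus applies to all trials with $u\ge\underline u$ when $\bar x$ is small. The vector $-d/r$ then maximizes $\gamma$ over the intersection of a shifted unit ball with an affine space. As $\bar x,\varepsilon\to0$, this space tends to $E$, which meets the interior of the ball. Hence the intersection tends to the unit ball of $E$, and limits of maximizers are maximizers. This gives the claim about $S$.

Since the linearized constraints hold, $v(z+d)=\kappa x_1^2\Omega$. Moreover, $\Delta L=v(z)+rx_1\gamma(s)$ and $\Delta L-\Delta J=r^2f(s)+v(z+d)$. These identities and $x^+=x-rs$ give \eqref{eq:test} and \eqref{eq:update}. Finally, the left side of \eqref{eq:test} is at most $Cu^2$, while $\gamma(s)\ge N(\gamma)/2$. For small $\underline u$, every trial with $\underline u\le u\le\alpha\underline u$ is therefore accepted, and no smaller radius is tried.
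\end{proof}

This lemma gives a criterion for a trap. Suppose that every run that starts with $(\tau,\eta)$ in some nonempty open set, $w<M$ and $0<x_1<\bar x$ keeps:
\begin{equation}\label{eq:crit}
(\tau,\eta)\in\mathcal K,\qquad w\le M,\qquad s_1\ge1/2,\qquad \kappa us_1<1
\end{equation}
at all accepted steps. Then $x_1$ decreases geometrically, and $|z|=O(x_1)$. In the coordinates $(x,g)$, the set of these initial points is open and is mapped into itself by $(x,g)\mapsto(\varrho x,\varrho^2g)$ for $0<\varrho\le1$. It thus has positive lower density, and the origin is a trap.

\subsection*{Two amplitudes with opposite drifts}

The next lemma is the only place where we use that $E$ is non-Euclidean. It relies on Kakutani's theorem \cite{kakutani}: a real normed space of dimension three is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.

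\begin{lemma}\label{lem:geom}
For any $K>1$ and $\delta>0$, there are linear coordinates on $E$ and numbers $0<b_0<b_1\le\delta/K$ and $m$ such that, for $0<|\tau|\le Kb_1$ and $s\in S(1,\tau,0)$:
\begin{itemize}
\item[(i)] $1/2<s_1<2$, $|s_2|<3$ and $\tau s_2>0$;
\item[(ii)] $s_3>0$ if $b_1/K\le|\tau|\le Kb_1$;
\item[(iii)] $s_3+ms_2<0$ if $b_0/K\le|\tau|\le Kb_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\delta\le1/100$. Given a nonzero $\theta\in E^*$, choose a plane complementary to it. For $p$ in this plane, let $T(p)$ be the largest minimizer of $t\mapsto N(p+t\theta)$. The function $T$ is upper semicontinuous and positively homogeneous, and the set of minimizers is $[-T(-p),T(p)]$. On $S(p+t\theta)$, we have $\theta>0$ if $t>T(p)$, and $\theta\le0$ if $t<T(p)$.

If $T$ is convex, it has a linear minorant $l$, and $l(p)$ is a minimizer for every $p$. Then $p+t\theta\mapsto p+l(p)\theta$ is a projection of norm one with kernel $\R\theta$. Its adjoint projects $E$ onto $\ker\theta$ with norm one. By Kakutani's theorem, we can therefore fix $\theta$ for which $T$ is not convex.

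Since $T$ is convex on lines through $0$, convexity fails on a segment $p_a=(1-a)p_0+ap_1$ with $p_0,p_1$ linearly independent. For small $c'>0$, the function $T(p_a)-(1-a)T(p_0)-aT(p_1)-c'a(1-a)$ attains its maximum over $[0,1]$ at an interior point. There, the graph of $a\mapsto T(p_a)$ is touched from above by a strictly concave parabola. The tangent to this parabola gives linearly independent $\gamma^*,\ell\in E^*$ such that:
\[
\theta>0\text{ on }S(\gamma^*+\tau\ell)\text{ for small }\tau\ne0,\qquad \theta\le0\text{ on }S(\gamma^*-t\theta)\text{ for }t>0 .
\]
Normalize $N(\gamma^*)=N(\ell)=1$, and fix a small $b_1\le\delta/K$. There are $c>0$ and an open neighborhood $V$ of $\gamma^*$, on which $|N-1|<1/10$, such that:
\begin{equation}\label{eq:outer}
\theta>4c\ \text{ on } S(\gamma+\tau\ell)\qquad\text{for }\gamma\in V\text{ and }\ b_1/(8K)\le|\tau|\le8Kb_1 .
\end{equation}
The set of $\gamma\in V$ with $\theta<c$ on $S(\gamma)$ is open and nonempty. It contains a point $\gamma^0$ at which $N$ is differentiable. Write $S(\gamma^0)=\{s^0\}$ and $\phi(\tau)=N(\gamma^0+\tau\ell)$.

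Given a line of slope $a$ that supports $\phi$ at a point $\tau^1$ with $|\tau^1|<b_1/(8K)$, put $h=\gamma^0+\tau^1\ell$, $a'=a/N(h)$ and $\xi=\ell-a'h$. Then $N(\xi)\le2$ and:
\[
h+\tau\xi=(1-a'\tau)\big(\gamma^0+(\tau^1+\tau')\ell\big),\qquad \tau'=\tau/(1-a'\tau).
\]
Let $|\tau|\le Kb_1$ and $s\in S(h+\tau\xi)$. The identity shows that $N(h+\tau\xi)\ge N(h)$, with equality only if the supporting line touches $\phi$ at $\tau^1+\tau'$. Away from such contact points, $\tau\xi(s)=N(h+\tau\xi)-h(s)>0$. In all cases $1/2<h(s)<2$, and \eqref{eq:outer} gives $\theta(s)>4c$ when $|\tau|\ge b_1/K$. It remains to choose a supporting line with a single contact point, and $b_0$ and $m$, so that:
\begin{equation}\label{eq:inner}
\theta+m\xi<c\ \text{ on } S(h+\tau\xi)\qquad\text{for } b_0/K\le|\tau|\le Kb_0 .
\end{equation}

If the tangent to $\phi$ at $0$ has a single contact point, take this line, $m=0$ and a small $b_0$. Otherwise, its contact set is an interval containing $0$, along which $s^0\in S(\gamma^0+\tau\ell)$. By \eqref{eq:outer}, this interval $[\tau_-,\tau_+]$ lies in $|\tau|<b_1/(8K)$. A maximizer at an interior point of the interval is a maximizer along all of it, and so equals $s^0$. Take the tangent with $\tau^1=\tau_-$. For small $\tau>0$ we have $S(h+\tau\xi)=\{s^0\}$ and $\xi(s^0)=0$, while $\xi<0$ on $S(h+\tau\xi)$ for small $\tau<0$. Hence \eqref{eq:inner} holds for a small $b_0$ and a large $m$. Now decrease the slope slightly. All but countably many slopes have a single contact point, and this point tends to $\tau_-$ as the decrease tends to zero. Since \eqref{eq:inner} is an open condition on $(h,\xi)$, it is preserved.

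The functionals $x_1=h$, $x_2=\xi$ and $x_3=\theta-2ch$ satisfy (i)--(iii). They are linearly independent: if $x_3=c_1x_1+c_2x_2$, then (ii), for both signs of $\tau$, forces $c_1>0$, and (iii) forces $c_1<0$.
\end{proof}

\subsection*{Steering by the ratio test}

By \eqref{eq:update} and Lemma~\ref{lem:geom}, an oscillation of $\tau$ with amplitude about $b_1$ lowers $\eta$, and one with amplitude about $b_0$ raises it. We now choose two constraints so that the ratio test sustains an oscillation whose amplitude is a prescribed function of $\eta$.

\begin{theorem}\label{thm:trap}
Let $n\ge5$ and let the norm be non-Euclidean. For any parameters and any weights, some problem of the form \eqref{eq:problem} has a trap at the origin.
\end{theorem}

\begin{proof}
Put $W=8\alpha$ and $K=W+2$. Take the coordinates of Lemma~\ref{lem:geom} with $Kb_1\le(1-\rho_0)/12$, and let $\mathcal R=\{\tau\mid b_0/K\le|\tau|\le Kb_1\}$.

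The numbers $s_2$ with $s\in S(1,\tau,0)$ are subgradients of the convex function $\tau\mapsto N(1,\tau,0)$. On $\mathcal R$ they are bounded and bounded away from zero. So only finitely many $\tau\in\mathcal R$ have two subgradients with ratio at least $3/2$. Call $\tau\in\mathcal R$ \emph{regular} if its distance from these points is at least $\delta$. We fix $\delta>0$ so small that every interval of length $b_0/4$ in $\mathcal R$ contains an interval of regular points of length $\delta$.

By Lemmas~\ref{lem:model} and~\ref{lem:geom}, there are $c\in(0,1)$ and $\eta_0\in(0,c/4)$, independent of $\kappa$, $\chi$ and the $Q_i$, with the following properties. If $\tau\in\mathcal R$, $|\eta|\le\eta_0$, $w$ is bounded, and $x_1$ and the shifts are small enough, then:
\begin{itemize}
\item every trial has $1/2<s_1<2$, $\ c<s_2\operatorname{sign}\tau<3$ and $1/2<\gamma(s)<3$;
\item $s_3>c$ on the range of Lemma~\ref{lem:geom}(ii), and $s_3+ms_2<-c$ on the range of Lemma~\ref{lem:geom}(iii);
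\item if $\tau$ is regular, the values of $s_2$ in any two trials at that iterate have ratio less than $2$.
\end{itemize}

Choose a smooth function $b\colon\R\to[b_0,b_1]$ that equals $b_0$ for $\eta\le-\eta_0/2$ and $b_1$ for $\eta\ge\eta_0/2$, and put $t=\tau/b(\eta)$. Choose a smooth function $p$ on $\R$ such that:
\[
p(t)=t^2\text{ outside }(-W-1,0),\quad p(t)\ge t^2\text{ on }[-2,0],\quad p=W^2\text{ on }[-1,-\tfrac12],\quad p=-3W\text{ on }[-W,-3].
\]
Its linearization error $B(t,t')=p(t')-p(t)-p'(t)(t'-t)$ satisfies:
\begin{align}
&B(t,t')\ge(t'-t)^2&&\text{if } t\ge\tfrac12\text{ and }t'\notin(-W-1,-2),\label{eq:B1}\\
&B(t,t')\le0\ \text{ and }\ B(-t,-t')\le0&&\text{if } \tfrac12\le t\le1\text{ and }t'\in[-W,-3].\label{eq:B2}
\end{align}
On the cone $|x_2|,|x_3|\le x_1$, set $Q_1=\kappa x_1^2\,p(t)$ and $Q_2=\kappa x_1^2\,p(-t)$. Extend both by a smooth cutoff that is homogeneous of degree zero, and set the other $Q_i$ to zero. We will take $\chi$ small, then $\kappa$ small, and finally $\bar x$ and $\varepsilon$ from Lemma~\ref{lem:model}.

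Let $M=18/(c^2\rho_0)$. We prove by induction that a run starting with $1<t<2$, $|\eta|<\eta_0/2$ and $w<M$ keeps:
\begin{equation}\label{eq:inv}
w\le M,\qquad \tfrac12\le|t|\le K,\qquad |\eta|\le\eta_0 .
\end{equation}

\emph{The bound on $w$.} For small $\kappa$, we have $c^2/4\le\kappa f(s)\le s_2^2$. By \eqref{eq:test}, an accepted trial satisfies $c^2u^2/4+\Omega\le(1-\rho_0)M+3u$. Thus $\Omega\le(1-\rho_0/2)M$, and $u\le\bar u$ for a constant $\bar u$ independent of $\chi$ and $\kappa$. We take $\bar u\ge Wb_1/c$. For small $\kappa$, it follows that $\kappa us_1<1$ and $w^+\le M$.

\emph{The bounds on $t$.} The construction is symmetric in $t$, so suppose that $t>0$. For a trial with $u\le\bar u$, put $t'=t-us_2/b(\eta)$. By \eqref{eq:update}, $t^+=t'+O(\kappa u)$, and for fixed $s$ the derivatives of $t^+$ and $t'$ in $u$ differ by $O(\kappa)$. Consequently:
\begin{equation}\label{eq:Omega}
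\Omega=\pi\big(B(t,t')\big)+\pi\big(B(-t,-t')\big)+O(\kappa).
\end{equation}
An accepted trial therefore has $B(t,t')\le\chi M$. By \eqref{eq:B1}, it is of one of two types.
\begin{itemize}
\item A \emph{jump} has $t'\in(-W-1,-2)$, and it gives $1<|t^+|<K$.
\item A \emph{short step} has $|t'-t|\le\sqrt{\chi M}$. For small $\chi$ and $\kappa$, it keeps the sign of $t$, decreases $|t|$, and decreases $|\tau|$ by an amount between $cu/2$ and $\delta$.
\end{itemize}
In particular, $|t|$ stays at most $K$.

We claim that the accepted step is a jump whenever $1/2\le t\le1$ and $\tau$ is regular. The displacement $us_2/b(\eta)$ exceeds $W$ at the first trial, because $x_1$ is small. From one trial to the next, it shrinks by a factor less than $2\alpha$. Unless a trial with displacement above $W$ is accepted first, the algorithm thus reaches one with displacement in $[4,W]$. That trial has $t'\in[-W,-3]$ and $b_0\le u\le\bar u$. By \eqref{eq:B2} and \eqref{eq:Omega}, it has $\Omega\le C\chi+O(\kappa)$, where $C$ depends only on $W$. It also satisfies:
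\[
\kappa u^2f(s)\le u^2s_2^2\le3Wb_1u\le(1-\rho_0)u/4 .
\]
The right side of \eqref{eq:test} is at least $(1-\rho_0)u/2$, so the trial is accepted when $\chi$ and $\kappa$ are small. In either case the accepted step is not short, which proves the claim.

Initially, and after every jump, $|t|>1$. So $|t|$ could fall below $1/2$ only through consecutive short steps that begin at $|t|>1$. The sum of $u$ over such steps is at most $2Kb_1/c$. Hence $b(\eta)$ stays within $O(\kappa)$ of its value $b_*$ at the first of them. Meanwhile, $|\tau|$ crosses the interval $[5b_*/8,7b_*/8]$ in increments of at most $\delta$, and so visits a regular point there. At that iterate $1/2\le|t|\le1$, and a jump occurs. This contradiction shows that $|t|\ge1/2$ throughout.

\emph{The bound on $\eta$.} Each step changes $\eta$ by $O(\kappa)$. If $\eta\ge\eta_0/2$, then $b(\eta)=b_1$ and $\eta s_1-s_3<-c/2$, so $\eta$ decreases. If $\eta\le-\eta_0/2$, then $b(\eta)=b_0$. In this case, the increment of $\tilde\eta=(x_3+mx_2)/x_1=\eta+m\kappa\tau$ has the sign of:
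\[
\tilde\eta s_1-(s_3+ms_2)\ge c/2-O(\kappa)>0 .
\]
Since $\tilde\eta-\eta=O(\kappa)$, we obtain $|\eta|\le\eta_0/2+O(\kappa)\le\eta_0$.

This proves \eqref{eq:inv}, and criterion \eqref{eq:crit} applies.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Proof of Attraction with Quadratic Data}\label{sec:quad}

The linearization error of a quadratic constraint depends only on the step, so the construction above is not available. For a curved norm, however, the direction of the step determines $(\tau,\eta)$, and the penalty can use it to set the radius. The danger is a step that lands on $\tau=0$ and ends the oscillation. We exclude it using the fact that the radii lie in $r_l\alpha^{\mathbb Z}$.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We postpone the cases $p=1$ and $p=\infty$. In the other cases, there are a three-dimensional subspace $E$ and a point $\gamma^*$ with $N(\gamma^*)=1$, near which $N^2$ is $C^3$ with positive definite Hessian, and at which its third derivative is nonzero. For a $C^3$ norm, this holds on any non-Euclidean $E$, since $N^2/2$ is the Legendre transform of $\|\cdot\|^2/2$ and is not quadratic. For $\ell_p$, take a coordinate subspace and a suitable point of the open positive octant.

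The Hessian of $N^2$ is homogeneous of degree zero, so the third derivative at $\gamma^*$ vanishes when one of its arguments is $\gamma^*$. We can thus choose coordinates with $\gamma^*=(1,0,0)$ and:
\[
N(1,\gamma_2,\gamma_3)=1+\tfrac12(\gamma_2^2+\gamma_3^2)+\Gamma(\gamma_2,\gamma_3)+o\big(|(\gamma_2,\gamma_3)|^3\big),
\]
where $\Gamma$ is a nonzero cubic form. It is not constant on the unit circle. After a rotation and a reflection, its coefficient $c_*$ of $\gamma_2^2\gamma_3$ is therefore positive.

Consider problem \eqref{eq:problem}, and write $\tau=\kappa T$ and $\eta=c_*\kappa^2Y$. Below, $o(1)$ denotes errors that can be made uniformly small on bounded sets by choosing first $\kappa$, and then $\bar x$ and $\varepsilon$, small. Lemma~\ref{lem:model} gives:
\begin{equation}\label{eq:s}
s_1=1+o(1),\qquad s_2=\kappa\,(T+o(1)),\qquad s_3=c_*\kappa^2\,(T^2-Y+o(1)).
\end{equation}
Hence $f(s)=1/2+o(1)$ and $\gamma(s)=1+o(1)$. For bounded $u$, \eqref{eq:update} becomes:
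\begin{equation}\label{eq:TY}
T^+=(1-u)T+o(1),\qquad Y^+=Y+\kappa u\,\big(2Y-T^2+o(1)\big).
\end{equation}

First, we show that quadratic constraints can prescribe the radius. Let $P$ be a continuous function of $X=(T,T^2-Y)$ with $P\ge P_0>0$, and fix a compact set of values of $X$. Let $X_i$ be the points near this set of a square grid of mesh $h$. Define the quadratic forms:
\[
Q_i(x)=\frac{x_1^2}{\kappa}\;q_i\Big(\frac{x_2}{\kappa x_1},\frac{x_3}{c_*\kappa^2x_1}\Big),\qquad q_i(X)=3\chi P(X_i)\Big(1-\frac{|X-X_i|^2}{h^2}\Big),
\]
and set any remaining $Q_i$ to zero. At each $X$, at most four of the factors $1-|X-X_i|^2/h^2$ are positive, and one is at least $1/2$. For small $h$ and then small $\chi$, we thus have $P<\sum_i\pi(q_i)<13P$ on the compact set. By \eqref{eq:s}, every trial has $u^2P\le\Omega\le13u^2P$.

By \eqref{eq:test}, a trial with $u\le(1-\rho_0)/(28P)$ is accepted. Conversely, an accepted trial has $\Omega\le(1-\rho_0)w+2\sqrt{\Omega/P_0}$. So there is $M=M(P_0,\rho_0)$ such that $w\le M$ implies $\Omega\le(1-\rho_0/2)M$, and hence $w^+\le M$. With $c_0=(1-\rho_0)/(28\alpha)$, every accepted step satisfies:
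\begin{equation}\label{eq:u}
c_0/P\le u\le\sqrt{M/P}.
\end{equation}

Next, we choose $P$. Fix a set $\mathcal U=u_*\alpha^{\mathbb Z}$, $u_*>0$, that contains neither $1$ nor $2$, and make the following choices in order.
\begin{itemize}
\item Put $t_0=\frac14\min\big(1,\operatorname{dist}(\mathcal U,\{1,2\})\big)$, and choose $P_0$ with $(c_0/P_0-1)t_0\ge3$. This fixes $M$. Put $t_1=3+\sqrt{M/P_0}$.
\item Choose a continuous function $b>0$ with $b(Y)\le1/t_1$ for $Y\le2$ and $b(Y)\ge3/t_0$ for $Y\ge3$. Put $t=|T|/b(Y)$.
\item Choose $u_0\in\mathcal U$ with $u_0\le1/8$ and $P_1:=c_0/(4u_0)\ge\max(4M,P_0)$.
\item Choose a sufficiently small $\delta>0$, and $P_2\ge P_1$ with $t_1\sqrt{M/P_2}\le\delta$.
\end{itemize}
Let $P$ be a continuous nondecreasing function of $t$ that equals $P_0$ for $t\le1-u_0-\delta$, equals $P_1$ on $[1-u_0+\delta,1-\delta]$, and equals $P_2$ for $t\ge1+\delta$. The compact set is $\{t_0\le t\le t_1,\ 1\le Y\le4\}$. All these choices, and hence the number of grid points, depend only on $\alpha$ and $\rho_0$. We take $n_0$ at least three more than this number.

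Start with $2<t<3$, $2<Y<3$ and $w<M$. By \eqref{eq:TY}, $t^+=|1-u|\,t+o(1)$. Let $Z=[1-u_0-\delta,1-u_0+\delta]$. We show by induction, using \eqref{eq:u}, that $t$ stays in $[t_0,t_1]$ and lands in $Z$ only from $[1-\delta,1+\delta]$.
\begin{itemize}
\item If $t>1+\delta$, then $t$ decreases, by at most $2\delta$. So $t^+$ lies above $Z$.
\item If $|t-1|\le\delta$, then $u\le1/2$ and $t^+\in[1/4,2]$. If $t^+\in Z$, then $u=u_0+O(\delta)$.
\item If $1-u_0+\delta<t<1-\delta$, then $4u_0\le u\le1/2$. So $t^+\ge1/4$, and $t^+$ lies below $Z$.
\item If $t_0\le t<1-u_0-\delta$, then $u\ge c_0/P_0$, and $t^+\in[2,t_1]$.
\item If $t\in Z$, the preceding step had $u=u_0+O(\delta)$ and was not the initial step. The accepted radii are smaller than $r_l/\beta$, so the trials at both iterates start from $r_l$. The two accepted radii thus differ by a power of $\alpha$, while $x_1$ changes by a factor $1+o(1)$. As $u$ is bounded, it is within $O(\delta)$ of $\mathcal U$. Therefore $|u-1|\ge3t_0$ and $|u-2|\ge3t_0$, and also $u\ge4u_0$. It follows that $t^+\in[2t_0,t_1]$ and, for small $\delta$, that $t^+\notin Z$.
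\end{itemize}
Each step changes $Y$ by $O(\kappa)$. We have $2Y-T^2\ge1$ for $1\le Y\le2$, and $2Y-T^2\le-1$ for $3\le Y\le4$. By \eqref{eq:TY}, $Y$ stays in $[1,4]$. Criterion \eqref{eq:crit} now shows that the origin is a trap.

The norm entered this argument only through \eqref{eq:s}. With $\kappa$ fixed, these estimates persist for any norm on $E$ sufficiently close to the given one. The space $\ell_{3/2}^3$ embeds with distortion arbitrarily close to one into $\ell_\infty^n$, by taking a fine net of dual vectors, and into $\ell_1^n$ \cite{js}, when $n$ is large. Enlarging $n_0$ therefore covers $p=1$ and $p=\infty$.

Finally, all trial points lie in the interior of a fixed ball. Perturb the data by at most $\delta'$ in $C^2$ on this ball. By the implicit function theorem, there is a nondegenerate saddle near $0$ with nearby multipliers, which we translate to $0$. In the proof of Lemma~\ref{lem:model}, the affine space and the normalized functional change by $O(\delta')$. The formula for $\Delta L$ acquires an error $O(\delta'x_1r)$, and the formulas for $\Delta L-\Delta J$ and $v(z+d)$ acquire errors $O(\delta'r^2)$. With $\kappa$ fixed and $\delta'$ small, \eqref{eq:s}, \eqref{eq:TY} and \eqref{eq:u} remain valid, and so does the rest of the proof.
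\end{proof}

\begin{remark}
The traps are compatible with the compactness assumption of \citet{luo}, since adding to $g_0$ a rapidly growing smooth function that vanishes on a large ball changes none of the trapped runs. They also attract exactly feasible initial points. On the other hand, they are worst-case problems: they are ill-conditioned, and they depend on the parameters and the weights. Both constructions use $r_l>0$, and stability under perturbation of the data is proved only in Theorem~\ref{thm:quad}. Theorem~\ref{thm:ell} uses the fully linearized model, and does not cover implementations that keep curved convex terms in the subproblem.
\end{remark}

\begin{thebibliography}{14}

\bibitem[Damian et~al.(2023)]{damian}
A.~Damian, E.~Nichani, and J.~D. Lee.
\newblock Self-stabilization: The implicit bias of gradient descent at the edge of stability.
\newblock \emph{International Conference on Learning Representations}, 2023.

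\bibitem[Davis and Drusvyatskiy(2022)]{davis}
D.~Davis and D.~Drusvyatskiy.
\newblock Proximal methods avoid active strict saddles of weakly convex functions.
\newblock \emph{Foundations of Computational Mathematics}, 22:561--606, 2022.

\bibitem[Johnson and Schechtman(1982)]{js}
W.~B. Johnson and G.~Schechtman.
\newblock Embedding $\ell_p^m$ into $\ell_1^n$.
\newblock \emph{Acta Mathematica}, 149:71--85, 1982.

\bibitem[Kakutani(1939)]{kakutani}
S.~Kakutani.
\newblock Some characterizations of Euclidean space.
\newblock \emph{Japanese Journal of Mathematics}, 16:93--97, 1939.

\bibitem[Lee et~al.(2019)]{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
\newblock First-order methods almost always avoid strict saddle points.
\newblock \emph{Mathematical Programming}, 176:311--337, 2019.

\bibitem[Luo et~al.(2024)]{luo}
D.~Luo, P.~Elango, and B.~A\c{c}{\i}kme\c{s}e.
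\newblock Remarks on ``Successive convexification: A superlinearly convergent algorithm for non-convex optimal control problems''.
\newblock \emph{arXiv:2403.00733}, 2024.

\bibitem[Mao et~al.(2018)]{mao}
Y.~Mao, M.~Szmuk, X.~Xu, and B.~A\c{c}{\i}kme\c{s}e.
\newblock Successive convexification: A superlinearly convergent algorithm for non-convex optimal control problems.
\newblock \emph{arXiv:1804.06539}, 2018.

\bibitem[Mu\c{s}at and Boumal(2025)]{musat25}
A.-A. Mu\c{s}at and N.~Boumal.
\newblock Gradient descent avoids strict saddles with a simple line-search method too.
\newblock \emph{arXiv:2507.13804}, 2025.

\bibitem[Mu\c{s}at and Boumal(2026)]{musat26}
A.-A. Mu\c{s}at and N.~Boumal.
\newblock A non-autonomous center-stable set theorem for saddle avoidance in optimization.
\newblock \emph{arXiv:2603.02782}, 2026.

\bibitem[Oguri(2023)]{oguri}
K.~Oguri.
\newblock Successive convexification with feasibility guarantee via augmented Lagrangian for non-convex optimal control problems.
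\newblock \emph{arXiv:2304.14564}, 2023.

\bibitem[Pemantle(1990)]{pemantle}
R.~Pemantle.
\newblock Nonconvergence to unstable points in urn models and stochastic approximations.
\newblock \emph{Annals of Probability}, 18(2):698--712, 1990.

\bibitem[Reynolds and Mesbahi(2020)]{reynolds}
T.~P. Reynolds and M.~Mesbahi.
\newblock The crawling phenomenon in sequential convex programming.
\newblock \emph{American Control Conference}, 2020.

\bibitem[Zhang(1989)]{zhang89}
J.~Zhang.
\newblock Superlinear convergence of a trust region-type successive linear programming method.
\newblock \emph{Journal of Optimization Theory and Applications}, 61(2):295--310, 1989.

\bibitem[Zhang et~al.(1985)]{zhang85}
J.~Zhang, N.-H. Kim, and L.~Lasdon.
\newblock An improved successive linear programming algorithm.
\newblock \emph{Management Science}, 31(10):1312--1331, 1985.

\end{thebibliography}

\end{document}
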